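# Tight bounds on plan revisions for discounted infinite-horizon nonstationary deterministic dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how often a plan must be revised on its way to an optimal solution of an infinite-horizon nonstationary deterministic dynamic program. We assume finite state and action sets, no dead ends, and nonnegative costs with a known summable bound, as under discounting. We give a randomized method that reads the data one period at a time and whose plans converge almost surely to an optimal solution, unique or not. On every fixed instance and for every $t$, it revises its first $t$ decisions $O(\log^2 W_t)$ times in expectation over its entire run, where $W_t$ is the largest number of states in any period up to $t$. The constant is absolute. Conversely, every convergent method that reads the data in this way makes $\Omega(\log^2 w)$ expected revisions for some $t$ on some instance with at most $w$ states per period. For deterministic methods the exact worst case is $w-1$. The upper bound extends to staged networks with integer supplies, demands and capacities, provided every partial flow can be continued.

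## 1 Introduction

A firm that plans production, capacity or equipment replacement over an unending future can examine only finitely many periods at once. Each time it looks further ahead, its best course of action for the early periods may change. Practitioners call this *nervousness*, and it is expensive, because other commitments are built on the plan (Carlson et al., 1979; Blackburn et al., 1986). The planner wants the early decisions to settle on optimal ones, with few reversals along the way.

How few reversals are possible? The planning horizon literature looks for a horizon beyond which an early decision no longer changes (Bean and Smith, 1984; Bès and Sethi, 1988). With several optimal solutions, such a horizon need not exist. For example, two strategies of equal total cost can take the lead from each other infinitely often. Convergence can be restored by selecting among finite-horizon solutions (Schochetman and Smith, 1991; Ryan et al., 1992). Alternatively, early decisions can be stabilized at some loss of optimality, as Federgruen and Tzur (1994) do for lot sizing.

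A second literature treats the problem as an infinite linear program. Its simplex methods converge in value, and in solution when the optimum is unique (Sharkey and Romeijn, 2008; Ghate et al., 2010; Ryan et al., 2018). Ryan and Smith (2018) obtain pointwise convergence of *dual* solutions without uniqueness. They leave convergence of their primal iterates unresolved, because the arcs of their spanning trees may keep changing.

Convergence alone turns out to be easy to arrange (Propositions 1 and 2 below). The harder task is to quantify it. No bound on the settling time holds for all instances, since the cost that separates two strategies may appear arbitrarily late. We therefore study the number $R_t$ of times that the first $t$ decisions ever change.

In this paper we find the optimal order of this quantity. The state and action sets are finite, every state has an action, and costs are nonnegative with a known summable bound. The instance does not depend on the method's random choices.

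- A randomized method converges almost surely to an optimal solution and satisfies
$$\mathbb E R_t\le 1200\ln^2 W_t\qquad\text{for every } t,$$
where $W_t$ is the largest number of states in any period up to $t$ (Theorem 2). The bound involves neither the discount factor nor the gaps between costs, and the state sets may grow at any rate. Each plan comes with a dual certificate of near-optimality.
- For every $w\ge4$, every convergent method that reads the data period by period has $\mathbb E R_t\ge\frac16\lfloor\frac12\log_2w\rfloor^2$ for some $t$ on some instance with at most $w$ states per period. For deterministic methods the exact worst case is $w-1$ (Proposition 2 and Theorem 3).

If the states are vectors of $d$ binary variables, randomization thus reduces the worst case from $2^d-1$ revisions to order $d^2$, and this order cannot be improved.

The closest earlier work is on layered graph traversal, introduced by Papadimitriou and Yannakakis (1991). Bai et al. (2025) give an $O(\log^2w)$-competitive algorithm for unweighted graphs of width $w$. They also record a randomized lower bound of $\Omega(\log w)$ and the optimality of depth-first search among deterministic algorithms. In our terms, their theorem bounds the number of revisions made by time $N$, *averaged* over $t\le N$. It allows any individual $R_t$ to be infinite, so it does not give convergence. Our upper bound holds for every $t$ separately, over all time, and for unbounded width. For convergent methods, our lower bound raises $\log w$ to $\log^2w$. We know of no earlier result of either kind.

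Several ingredients are borrowed. The soft prices of Section 4.1 adapt the entropy recursion of Bai et al. (2025), with different temperatures. The counting in Lemma 4 is related to Knuth's (1975) estimate of the size of a search tree. Lemma 6 is a distributional form of the locking argument of Blum and Blum (1975). The harmonic sum in Theorem 3 is familiar from Borodin et al. (1992). The new steps are the stack that protects all periods at once and the construction that extracts logarithmically many harmonic sums from a single period.

Section 2 states the model, and Section 3 reduces it to following a growing tree. Section 4 develops the stack method and applies it to network flows. Section 5 proves the lower bounds. Section 6 discusses the limits of the results.

## 2 Infinite-horizon nonstationary dynamic programming

We describe a dynamic program (DP) by its network. For $t=0,1,2,\dots$, the finite set $S_t$ contains the states of period $t$, and $S_0=\{r\}$. Each action is an arc from a node of $S_t$ to a node of $S_{t+1}$. Parallel arcs are allowed, and nodes that cannot be reached from $r$ are omitted. Arc $a$ has cost $c_a$, which includes any discounting.

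Fix a positive summable sequence $(\kappa_t)$ whose tails $\varepsilon_T:=\sum_{t\ge T}\kappa_t$ are known. An *instance* is a network with the following properties:

(S1) every node has at least one, and finitely many, outgoing arcs;

(S2) $0\le c_a\le\kappa_t$ for every arc $a$ leaving $S_t$.

Bounded discounted costs correspond to $\kappa_t=\bar c\delta^t$ with $\delta\in(0,1)$. This covers the DPs of Ryan and Smith (2018), without their growth condition on $S_t$.

A solution is an infinite path from $r$, and $Z^*$ is the infimum of the costs of solutions. The dual problem is

$$\max\ \pi_r\quad\text{subject to}\quad \pi_u-\pi_v\le c_a\ \text{ for all arcs } a=(u,v),\qquad \lim_{t\to\infty}\max_{v\in S_t}|\pi_v|=0. \tag{1}$$

Adding the constraints along a solution shows that $\pi_r\le Z^*$ for every feasible $\pi$.

**Definition 1.** A *forward method* outputs, at each time $T=1,2,\dots$, a path $P^T$ from $r$ to $S_T$, called its *plan*. The plan may depend on the network up to $S_T$ and on internal randomness. The *revision number* of period $t\ge1$ is

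$$R_t:=\#\{T>t:\ P^{T-1}\text{ and }P^T\text{ differ in their first } t\text{ arcs}\}.$$

The method is *convergent* if, on every instance, with probability one all $R_t$ are finite and the limiting path is optimal.

Here $T$ measures how much data has been read. Earlier decisions remain open to revision. Expectations are over the method's randomness, with the instance fixed.

## 3 Tree-following problems

A *growing tree* has finite nonempty levels $L_0=\{r\},L_1,L_2,\dots$, and each node of $L_{s+1}$ has one parent in $L_s$. Nodes may be childless. We count a node among its own ancestors and descendants.

Levels $0,\dots,T$ are known at time $T$. A node in these levels is *alive* at time $T$ if it has a descendant in $L_T$, and *dead* otherwise. A dead node stays dead.

A *follower* chooses a node $X^T\in L_T$ at each time $T$. Its revision number $R_t$ counts the times $T>t$ at which $X^{T-1}$ and $X^T$ have different ancestors in $L_t$.

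### 3.1 Dynamic programming is a tree-following problem

Let $F(v)$ be the least cost of a path from $r$ to $v$. When a node $v\neq r$ is first read, fix the last arc of one such path, and call its tail the parent of $v$. Put

$$Z_T:=\min_{v\in S_T}F(v),\qquad L_T:=\{v\in S_T:F(v)\le Z_T+\varepsilon_T\},\qquad \pi^T_v:=\max\{Z_T-F(v),0\}. \tag{2}$$

**Proposition 1.** On every instance the following hold.

(i) The sets $L_T$ form a growing tree, and every infinite path from $r$ in this tree is optimal.

(ii) The vector $\pi^T$ is feasible for (1), has value $Z_T$, and vanishes from period $T$ onward. It increases pointwise to an optimal dual solution.

(iii) Every solution that begins with the tree path to a node of $L_T$ costs at most $Z_T+2\varepsilon_T$.

*Proof.* By (S1) and (S2),

$$Z_T\le Z_{T+1}\le Z_T+\kappa_T,\qquad Z_T\le Z^*\le Z_T+\varepsilon_T.$$

Each $L_T$ is nonempty. If $u$ is the parent of $v\in L_{T+1}$, then $F(u)\le F(v)\le Z_{T+1}+\varepsilon_{T+1}\le Z_T+\varepsilon_T$, so $u\in L_T$. The tree path to $v$ costs $F(v)$. This proves (iii). It also shows that an infinite tree path costs at most $\lim_T(Z_T+\varepsilon_T)=Z^*$, which proves (i).

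For an arc $a=(u,v)$ we have $F(v)\le F(u)+c_a$ and $c_a\ge0$, so $\pi^T_u-\pi^T_v\le c_a$. From period $T$ onward $F\ge Z_T$, so $\pi^T$ vanishes there. Finally, $\pi^T$ increases to $\max\{Z^*-F,0\}$. This limit satisfies the arc constraints, is at most $\varepsilon_t$ on $S_t$, and has value $Z^*$. □

A follower for this tree gives a forward method, whose plan is the tree path to $X^T$. The two have the same revision numbers. If these are always finite with probability one, the method is convergent.

### 3.2 Two elementary constructions

The first construction is depth-first search.

**Proposition 2.** Some deterministic follower satisfies $R_t\le\#L_t-1$ for every $t$.

*Proof.* Choose $X^T$ to have the deepest possible common ancestor with $X^{T-1}$. The ancestor in $L_t$ then changes only when it dies, so its successive values are distinct. □

The second is the standard optimal coupling on a tree. For a distribution $\mu$ on $L_b$ and a node $u$ of level at most $b$, write $\mu(u)$ for the mass of the descendants of $u$.

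**Lemma 1.** Any two distributions $\mu,\mu'$ on $L_b$ have a coupling under which, for every $s\le b$, the two ancestors in $L_s$ differ with probability $\sum_{u\in L_s}(\mu'(u)-\mu(u))_+$.

*Proof.* Process the nodes from level $b$ back to the root. At $u$, pair as much as possible of the unpaired $\mu$-mass below $u$ with unpaired $\mu'$-mass below $u$. The total mass paired below $u$ is then $\min\{\mu(u),\mu'(u)\}$. One side is exhausted, so no later pair has both ends below $u$. Now sum over $u\in L_s$. □

## 4 A stack method for tree-following problems

To protect one level, it suffices to hold a uniformly random live node of that level and to redraw when it dies. Doing this afresh at each new level can disturb the early levels forever. Our method instead divides the current path into segments, called frames, and lets each frame protect the levels it covers.

### 4.1 Frames

Put $w_s:=\max_{q\le s}\#L_q$. The *rank* $\rho(s)$ of level $s$ is the least integer $j\ge0$ with $\ln w_s\le2^j$. Ranks are nondecreasing in $s$.

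A *frame* has a *root* $v\in L_a$ and an *end level* $b>a$. It is opened at time $b$, with $v$ alive. It is *flat* if $\rho(a)=\rho(b)$. Its *temperatures* are

$$\theta_s:=\frac{2^{-\rho(s)}}{(\rho(s)-\rho(a)+1)^2}+2^{-\rho(b)},\qquad a<s\le b. \tag{3}$$

They are positive and nonincreasing in $s$.

At each time $T\ge b$ at which $v$ is alive, define *soft prices* on the live descendants of $v$ in levels $a,\dots,b$. Set $\phi^T=0$ on level $b$. For $u\in L_{s-1}$ and a live child $u'$ of $u$, set

$$\phi^T(u):=\theta_s\ln\sum_{z\text{ a live child of }u}e^{\phi^T(z)/\theta_s},\qquad p^T(u,u'):=e^{(\phi^T(u')-\phi^T(u))/\theta_s}. \tag{4}$$

By backward induction, soft prices are nonnegative and nonincreasing in $T$. The $p^T(u,\cdot)$ are transition probabilities. Following them from $v$ gives a distribution $\mu^T$ on the live descendants of $v$ in $L_b$.

The frame maintains a *pointer* $Y^T$ with law $\mu^T$. It draws $Y^b$ from $\mu^b$. Afterward it draws $Y^T$ given $Y^{T-1}$ from the coupling of $\mu^{T-1}$ and $\mu^T$ in Lemma 1. The frame *moves* at time $T$ if $Y^T\ne Y^{T-1}$.

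**Lemma 2** (Prices bound movement)**.** Let $a<s\le b\le T_0$, with $v$ alive at time $T_0$. The expected number of times $T>T_0$ at which $v$ is alive and the pointer's ancestor in $L_s$ changes is at most $\phi^{T_0}(v)/\theta_s$.

*Proof.* Fix $T>T_0$ with $v$ alive. On the frame's nodes that are alive at time $T$, put $\Delta:=\phi^{T-1}-\phi^T\ge0$. Draw a path $v=u_a,\dots,u_b$ according to $p^T$. By (4),

$$\ln\frac{p^T(u_{q-1},u_q)}{p^{T-1}(u_{q-1},u_q)}=\frac{\Delta(u_{q-1})-\Delta(u_q)}{\theta_q}. \tag{5}$$

Given $u_{q-1}$, the left side has nonnegative expectation by Jensen's inequality. Hence $\mathbb E\Delta(u_q)\le\Delta(v)$ for all $q$.

Sum (5) over $a<q\le s$, with the convention $1/\theta_a:=0$. This gives

$$\ln\frac{\mu^T(u_s)}{\mu^{T-1}(u_s)}=\sum_{q=a+1}^s\Big(\frac1{\theta_q}-\frac1{\theta_{q-1}}\Big)\Delta(u_{q-1})-\frac{\Delta(u_s)}{\theta_s}.$$

The coefficients in the sum are nonnegative and total $1/\theta_s$. By Lemma 1 and the inequality $1-1/x\le\ln x$, the probability of a change at time $T$ is

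$$\mathbb E\Big(1-\frac{\mu^{T-1}(u_s)}{\mu^T(u_s)}\Big)_+\le\mathbb E\Big(\ln\frac{\mu^T(u_s)}{\mu^{T-1}(u_s)}\Big)_+\le\frac{\phi^{T-1}(v)-\phi^T(v)}{\theta_s}.$$

These bounds telescope in $T$. □

**Lemma 3.** Let $T\ge b$, with $v$ alive at time $T$.

(i) If the frame is flat and $v$ has $k$ live descendants in $L_b$, then $\mu^T$ is uniform on them and $\phi^T(v)/\theta_s=\ln k$ for all $a<s\le b$.

(ii) In every frame, $\phi^T(v)\le4$.

*Proof.* A flat frame has a constant temperature $\theta$. By (4), $e^{\phi^T(u)/\theta}$ then counts the live descendants of $u$ in $L_b$. This gives (i).

For (ii), draw $u_a,\dots,u_b$ according to $p^T$. Equation (4) telescopes to $\phi^T(v)=-\sum_s\theta_s\ln p^T(u_{s-1},u_s)$. Taking expectations,

$$\phi^T(v)=\sum_{s=a+1}^b\theta_sH(u_s\mid u_{s-1}),$$

where $H$ is Shannon entropy. A node determines its ancestors, so the conditional entropies up to any level $z$ add up to $H(u_z)\le\ln\#L_z$. In particular, those of the levels of rank $j$ add up to at most $2^j$. Therefore

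$$\phi^T(v)\le\sum_{j=\rho(a)}^{\rho(b)}\Big(\frac1{(j-\rho(a)+1)^2}+2^{j-\rho(b)}\Big)\le4.\qquad\square$$

Lemmas 2 and 3 give two bounds over the whole life of a frame, one for each term of (3):

$$\mathbb E[\text{number of moves}]\le4\cdot2^{\rho(b)}, \tag{6}$$

$$\mathbb E[\text{number of changes of the ancestor in }L_s]\le4\cdot2^{\rho(s)}(\rho(s)-\rho(a)+1)^2. \tag{7}$$

### 4.2 The method and its revision numbers

The method keeps a stack of frames in order of opening. The first has root $r$, and the root of each later frame is the pointer of the frame before it.

> **Stack Method**
>
> 1. (Initialization) Set $T=1$ and open a frame with root $r$ and end level $1$.
> 2. (Report) Output the pointer of the last frame as $X^T$.
> 3. (Read) Increase $T$ by one and read level $T$.
> 4. (Update) Update the pointers in order, starting with the first frame. As soon as one frame moves, discard all later frames and stop updating.
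> 5. (Open) Add one frame with end level $T$, rooted at the pointer of the last remaining frame. Go to Step 2.

An updated pointer is always alive. Hence every frame that is updated or opened has a live root, and the method is well defined. Step 5 replaces all the discarded frames by a *single* frame, which keeps revisions from multiplying along the stack.

The *uniform version* of the method declares every level to have rank $0$, so that all frames are flat. Lemmas 2 and 3(i) still apply to it.

Fix the tree, and let $G_b$ be the frame opened at time $b$. Give $G_b$ its own independent source of randomness $\omega_b$, and let $\mathcal F_b$ be generated by $\omega_1,\dots,\omega_b$. No frame affects an earlier one. This gives the following property.

(I) The root of $G_b$ and the time at which $G_b$ is discarded are $\mathcal F_{b-1}$-measurable. Conditionally on $\mathcal F_{b-1}$, its pointer evolves as in Section 4.1 until it is discarded.

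Fix $t\ge1$, and call a frame *old* if it is on the stack when $X^t$ is reported. There may be as many as $t$ old frames. The next lemma shows that together they have few moves left.

**Lemma 4.** Let $j$ be the rank of some level at most $t$, and let $z\le t$ be the last such level of rank $j$. In either version, the old flat frames of rank $j$ make at most $\ln\#L_z$ moves in total after time $t$, in expectation.

*Proof.* For a node $u$ of level at most $z$, let $n(u)$ count its descendants in $L_z$. If $u$ is alive at time $t$, then $n(u)\ge1$.

Let $E_b$ be the event that $G_b$ is old, flat and of rank $j$. By (I), $E_b\in\mathcal F_{b-1}$. Condition on $\mathcal F_{b-1}$ and suppose that $E_b$ holds. Write $v_b$ for the root, $Y_b$ for the pointer at time $t$, and $k_b$ for the number of descendants of $v_b$ in $L_b$ that are alive at time $t$.

By Lemmas 2 and 3(i), the frame makes at most $\ln k_b$ further moves in expectation, and $Y_b$ is uniform on those $k_b$ nodes. Concavity of the logarithm gives $\mathbb E[\ln n(Y_b)\mid\mathcal F_{b-1}]\le\ln(n(v_b)/k_b)$. The expected total number of moves is therefore at most

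$$\mathbb E\sum_b\mathbf 1_{E_b}\big(\ln n(v_b)-\ln n(Y_b)\big).$$

The frames in this sum are consecutive on the stack, and the pointer of each is the root of the next. The sum telescopes to at most $\ln\#L_z$. □

**Theorem 1** (Revision bound)**.** On every growing tree and for every $t\ge1$, the Stack Method satisfies $\mathbb ER_t\le1200\ln^2w_t$. If every level has at most $w$ nodes, the uniform version satisfies $\mathbb ER_t\le(1+\ln w)\ln\#L_t$.

*Proof.* Call a frame a *replacement* if it is opened after time $t$ and its root has level less than $t$. The frame before a replacement has end level less than $t$, so it is old. Moreover, that frame moved at the time the replacement was opened, since otherwise it would not have been last in Step 5. Thus each replacement is opened by a distinct move of an old frame after time $t$.

Let $T>t$. At time $T-1$, exactly one frame on the stack has root level less than $t$ and end level at least $t$. This frame is old or a replacement, and all frames before it are old. Its pointer determines the reported ancestor in $L_t$. So a revision at time $T$ requires either that an old frame move or that a replacement change its pointer's ancestor in $L_t$.

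In the uniform version, Lemma 4 bounds the expected number of moves of old frames after time $t$ by $\ln\#L_t$. By (I) and Lemmas 2 and 3(i), each replacement contributes at most $\ln w$ changes in conditional expectation. This proves the second claim.

For the first claim, put $m:=\rho(t)$. Let $J_j$ count the moves after time $t$ of old frames whose end level has rank $j$. By Lemma 4, the flat ones contribute at most $2^j$ in expectation. At most one of these frames is not flat, because such a frame passes from a lower rank into rank $j$. By (I) and (6), it contributes at most $4\cdot2^j$. Hence

$$\mathbb EJ_j\le5\cdot2^j.$$

A replacement opened by one of these moves has its root at a level of rank $j$. Using (I) and (7) with $s=t$,

$$\mathbb ER_t\le\sum_{j=0}^m5\cdot2^j\big(1+4\cdot2^m(m-j+1)^2\big)\le25\cdot4^m\sum_{i\ge0}\frac{(i+1)^2}{2^i}=300\cdot4^m.$$

If $w_t\ge2$, then $2^m\le2\ln w_t$ and the claim follows. If $w_t=1$, then $R_t=0$. □

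**Theorem 2** (Convergence with few revisions)**.** Apply the Stack Method to the tree (2) of a DP satisfying (S1) and (S2), and put $W_t:=\max_{s\le t}\#S_s$.

(i) The plans converge almost surely to an optimal solution, and $\pi^T$ converges pointwise to an optimal dual solution.

(ii) Every continuation of $P^T$ costs at most $\pi_r^T+2\varepsilon_T\le Z^*+2\varepsilon_T$.

(iii) $\mathbb ER_t\le1200\ln^2W_t$ for every $t$.

*Proof.* Since $w_t\le W_t$, Theorem 1 gives (iii). In particular, all $R_t$ are finite almost surely. Proposition 1 now gives (i) and (ii). □

**Remark 1.** Each iteration uses finitely many arithmetic operations, logarithms, exponentials and draws from finite distributions. The method needs no advance bound on the number of states. Theorem 1 also shows that only the states that pass the test in (2) enter the bound. ◁

**Remark 2.** To obtain convergent spanning trees, start a copy of the method from each node when that node is read, and give each node the first arc of its own plan. Nodes without a plan take an arbitrary arc. Almost surely, each node's arc eventually stays fixed and begins an optimal path from that node. Costs-to-go tend to zero, so the limiting policy is optimal from every state. ◁

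### 4.3 Networks with supplies and demands

Consider a locally finite network whose nodes are divided into finite stages $0,1,2,\dots$, with every arc leading to a later stage. Supplies are integers of either sign, capacities are finite integers, and costs are linear and nonnegative.

A *partial flow* of length $T$ assigns nonnegative integer flows, within capacity, to the arcs with tails in stages below $T$, and balances every node in those stages. Let $d_t$ be the number of arcs from stages below $t$ to the remaining stages, and let $U_t$ bound their capacities.

**Corollary 1.** Suppose that every partial flow, including the empty one, extends by one stage, and that in every partial flow the arcs leaving stage $t$ cost at most $\kappa_t$ in total. Then the Stack Method produces partial flows that converge arcwise, almost surely, to an integer flow that is optimal among all real feasible flows. The flow on the arcs with tails in stages below $t$ is revised at most

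$$1200\,\Big(\max_{s\le t}\ d_s\ln(1+U_s)\Big)^2$$

times in expectation.

*Proof.* Take the flows on the $d_t$ crossing arcs as the state of period $t$, and the one-stage extensions as actions. This DP satisfies (S1) and (S2), and $\#S_t\le(1+U_t)^{d_t}$. Apply Theorem 2. By the integrality of finite network flow problems, $Z_T$ is also the least cost of a real partial flow of length $T$. It is therefore a lower bound on the cost of every real feasible flow, and the limiting flow costs $\lim_TZ_T$. □

The pure-supply networks of Ryan and Smith (2018) meet these conditions. There, every node can forward whatever it receives. The total flow leaving stage $t$ is at most the supply accumulated so far, which serves as a capacity. It grows subexponentially, while arc costs decay geometrically. We note that an iteration in Corollary 1 may take time exponential in $d_t$.

## 5 A matching lower bound

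We now show that the second logarithm cannot be removed. A convergent method can be led to a point after which its distribution on an early level barely responds to later events. We lock many levels in this way and then exploit them in reverse order.

Fix $w$ and a convergent forward method. A *history* is a finite initial part of a growing tree with at most $w$ nodes per level. We turn such a tree into a DP by setting $S_s=L_s$. Tree arcs cost zero. Each childless node of $L_s$ receives one arc, of cost $\kappa_s$, to the first node of $L_{s+1}$.

This DP satisfies (S1) and (S2), and its network up to $S_T$ depends only on levels $0,\dots,T$. By König's lemma the tree has an infinite path. The optimal solutions are therefore exactly the infinite tree paths.

For a node $v$ of a history $h$, let $p_h(v)$ be the probability that the plan reported at the end of $h$ begins with the tree path to $v$. To *idle* is to append a level in which every node of the last level has exactly one child.

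**Lemma 5** (Waiting)**.** Let $h$ contain level $t$, and let $\eta>0$. After sufficiently many idle steps, the plan begins with the tree path to a live node of $L_t$ with probability at least $1-\eta$.

*Proof.* Consider the instance that idles forever after $h$. Its plans converge almost surely to an infinite tree path, and every node of that path is alive. □

**Lemma 6** (Locking)**.** Let $A$ be the last level of a history $h$, and let $\epsilon>0$. Call an extension of $h$ *safe* if all nodes of $A$ are alive at its end. There is a safe extension $h'$ such that every safe extension $h''$ of $h'$ satisfies

$$\sum_{v\in A}|p_{h''}(v)-p_{h'}(v)|\le\epsilon.$$

Moreover, $\sum_{v\in A}p_{h'}(v)\ge1-\epsilon$.

*Proof.* If no such $h'$ exists, there is an infinite chain of safe extensions in which consecutive vectors $(p(v))_{v\in A}$ are more than $\epsilon$ apart. Their union defines one instance. On it the plans converge almost surely, so these vectors converge, a contradiction. The last assertion follows from Lemma 5, since idling is safe. □

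**Theorem 3** (Lower bounds)**.** Consider any convergent forward method.

(i) If it is deterministic, then for every $w\ge2$ some instance with at most $w$ states per period has $R_1\ge w-1$.

(ii) For every $w\ge4$, some instance with at most $w$ states per period has a period $t$ with
$$\mathbb ER_t\ge n^2/6,\qquad n:=\lfloor\tfrac12\log_2w\rfloor.$$

*Proof.* For (i), give the root $w$ children. Idle until the plan begins with a live child, and then end that child's branch. Do this $w-1$ times and idle forever. By Lemma 5, each ending forces a revision.

For (ii), put $m:=2^n$, $\epsilon:=1/20$ and $\eta:=1/(20m)$. The construction uses only the probabilities $p_h$, so it yields a single nonrandom instance.

*Step 1: lock $n$ levels.* Start from the root and do the following for $j=1,\dots,n$.

- Give each of the $2^{j-1}$ nodes of the last level two children, and call the new level $A_j$.
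- Apply Lemma 6 to $A_j$, and write $q_j:=p_{h'}$.
- Append a level with exactly one descendant of each node of $A_j$.
- In each pair of siblings in $A_j$, call one with the larger value of $q_j$ *heavy*, and the other *light*.

In every later history that keeps all of $A_j$ alive,

$$\sum_{v\in A_j\text{ heavy}}p_h(v)\ge\frac{1-\epsilon}2-\epsilon=\frac{17}{40}. \tag{8}$$

*Step 2: create level $t$.* Give each of the $2^n$ nodes of the last level $m$ children, and let $t$ be the new level. It has $4^n\le w$ nodes. The $m$ nodes of $L_t$ below a node of $A_n$ form its *bundle*. From now on each node of $L_t$ is continued by a single chain. To *kill* the node is to end its chain.

For a heavy $v\in A_j$, descend from $v$ by choosing the light node in each of $A_{j+1},\dots,A_n$. Let $B(v)$ be the bundle reached. For $j=n$, this is the bundle of $v$ itself.

*Step 3: run rounds $j=n,n-1,\dots,1$.* Round $j$ consists of the following operations. After each one, idle until Lemma 5 holds for level $t$ and error $\eta$.

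- For all heavy $v\in A_j$ at once, kill the live nodes of $L_t$ that lie below $v$ and outside $B(v)$.
- For $i=m,m-1,\dots,2$ in turn, perform this operation: for all heavy $v\in A_j$ at once, kill a node with the largest current $p_h$ among the $i$ live nodes of $B(v)$.

After round $1$, idle forever.

We check two properties. First, each $B(v)$ is intact when its round $j$ begins. An earlier round $j'>j$ kills only below heavy nodes of $A_{j'}$, and the ancestor of $B(v)$ in $A_{j'}$ is light.

Second, all of $A_j$ is alive throughout round $j$. If this is true at the start of the round, it stays true, since light nodes are untouched and each heavy $v$ keeps a member of $B(v)$. It is true at the start of round $n$. If $A_j$ is alive at the end of round $j$, then so is $A_{j-1}$, and the property follows by induction. Thus (8) holds throughout round $j$.

*Step 4: count revisions.* Consider the moment before operation $i$ of round $j$. The live nodes of $L_t$ below the heavy nodes of $A_j$ are the $i$ survivors of each $B(v)$. By (8) and the preceding wait, their total probability is at least $17/40-\eta$. The nodes about to be killed carry at least a fraction $1/i$ of it. After the next wait they carry probability at most $\eta$. So the first $t$ arcs are revised in this interval with probability at least

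$$\frac{17/40-\eta}{i}-\eta\ \ge\ \frac1i\Big(\frac{17}{40}-\frac1{40}-\frac1{20}\Big)\ \ge\ \frac1{3i}.$$

These intervals are disjoint. Since $\sum_{i=2}^{2^n}1/i\ge n/2$,

$$\mathbb ER_t\ge n\sum_{i=2}^m\frac1{3i}\ge\frac{n^2}6.\qquad\square$$

Theorem 3 places no limit on how slowly a method may react to new data. For methods with an error guarantee like that of Theorem 2(ii), the lower bound also holds on average over periods. At time $T$, say that the arcs of $P^{T-1}$ from its first disagreement with $P^T$ onward are *discarded*. Let $D_N$ be the total number discarded by time $N$.

**Corollary 2.** Let $\kappa_t=\bar c\delta^t$. Suppose a convergent forward method always reports plans of cost at most $Z_T+K\varepsilon_T$, for some constant $K>0$. Then for every $w\ge4$, with $n$ as in Theorem 3, some instance with at most $w$ states per period has $\mathbb ED_N\ge Nn^2/7$ for some $N$.

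*Proof.* Choose an integer $\tau\ge1$ with $K\delta^\tau<1-\delta$. Our instances have $Z_T=0$, and $\kappa_s>K\varepsilon_T$ whenever $T\ge s+\tau$. At such times the plan uses no costly arc from period $s$ or earlier. Hence each wait in Step 3 needs at most $\tau$ idle steps, and all rounds together last at most $nm(\tau+1)$ periods.

Insert $N_0$ idle steps between Steps 2 and 3, and let $N$ be the end of the last round. Each revision counted in Step 4 now discards at least $N_0$ arcs. Thus $\mathbb ED_N\ge N_0n^2/6$, while $N\le N_0+t+nm(\tau+1)$. Take $N_0$ large. □

This bound has the right order. Since $D_N\le\sum_{t<N}R_t$, the uniform version of the Stack Method has $\mathbb ED_N\le N(1+\ln w)\ln w$.

## 6 Conclusion

For DPs satisfying (S1) and (S2) with at most $w$ states per period, convergence to an optimal solution costs exactly $w-1$ revisions in the worst case for deterministic forward methods, and $\Theta(\log^2w)$ expected revisions for randomized ones. When the state sets grow, the upper bound holds with $W_t$ in place of $w$. We have not determined the leading constant, and the period $t$ in Theorem 3(ii) depends on the method.

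One might hope to allow dead ends, which arise naturally in networks with demands. The following example shows that convergence itself then becomes impossible, even with discounting.

**Example 1.** Allow states with no outgoing arc, and start two chains of equal cost from $r$. In some period $s$, split the first chain into a branch entered at cost $0$ and a branch entered at cost $\kappa_s$, and charge the second chain $\kappa_s$. Continue all three at zero cost.

If this went on forever, only the first chain would begin an optimal solution. So a convergent method eventually chooses it with probability above $2/3$. At that moment, end the free branch. The two chains are tied again, and we repeat with their roles exchanged. The resulting problem has at most three states per period and has optimal solutions, but the method's first decision does not converge. ◁

Two questions remain. Can $W_t$ be replaced by $\#S_t$ in Theorem 2? And can a revision bound like that of Corollary 1 be achieved with polynomial work per iteration?
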